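\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Ex}{\mathbb E}
\newcommand{\X}{\mathfrak X}
\newcommand{\D}{\mathfrak D}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vk}{\boldsymbol{k}}
\newcommand{\mK}{\boldsymbol{K}}
\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\rt}{\tilde r}

\title{Regret as an Average in Gaussian Process Bandits:\\
A Short Proof of the EST Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-probability guarantees in Bayesian optimization usually rest on confidence
bounds that hold in all rounds at once. We give a self-contained proof, without
such bounds, of the regret theorem of Wang, Zhou and Jegelka for their strategy
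EST. Each round receives a weight: the mean of its share of the time and its
share of the information gain. The cumulative regret is then controlled by one
weighted average, and both parts of the theorem follow in a few lines. The
argument also improves the result. For every horizon $T\ge2$, the confidence
term $\sqrt{2\log(T/(2\delta))}$ can be replaced by $\sqrt{2\log(1/\delta)}$.
\end{abstract}

\section{Introduction}

When each evaluation of an unknown function is costly, a Gaussian process (GP)
model can guide the search for its maximum. The strategy EST of
\citet{wang2016} estimates the maximum value and then queries the point that is
most likely to reach this estimate. Their main result
\cite[Theorem~3.1]{wang2016} bounds the cumulative regret of EST, in
conditional expectation and with high probability, provided the estimates are
optimistic.

That theorem concerns a sum, but its proof controls every term of the sum
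simultaneously. Doing so takes a confidence lemma, a division of the failure
probability among the rounds, and a union bound. It also leaves a $\log T$ in
the result.

In this paper, we work with the sum directly. We construct a probability
distribution on the rounds, with each weight known before the corresponding
observation, and bound the regret by an average under this distribution. The
expectation bound holds because an average is at most its largest term. The
high-probability bound follows from Jensen's inequality, and the $\log T$ never
appears. The only fact about GPs that we use without proof is the formula for
the posterior.

\paragraph{Related work.}
The original proof adapts the GP-UCB analysis of \citet{srinivas2010}, and
\citet{wang2017} reuse it for max-value entropy search. It is the simplest
earlier proof of the theorem that we know. We keep its splitting of the regret
at the estimate, a form of the decomposition of \citet{russo2014}. We also keep,
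and prove, the standard one-step comparison of posterior variance with
information gain \cite[Lemmas~5.3 and~5.4]{srinivas2010}. We use the
determinant form of this comparison, familiar from the elliptical potential
lemma \cite[Lemma~19.4]{lattimore2020}.

For randomized relatives of EST on finite domains,
\citet{takeno2023,takeno2024} remove a $\log T$ from bounds on the
\emph{expected} regret. \citet{takeno2026} apply Cauchy--Schwarz across rounds
to bound the second moment of the regret of Thompson sampling. Averaging
dependent exponential statistics instead of taking a union bound is well known
in multiple testing, where it is called merging of e-values~\cite{vovk2021}.
Our contribution is the choice of weights and its use for EST, which we have
not seen elsewhere.

\subsection{Background and Notation}

Let $f\sim GP(0,k)$ on a set $\X$, with $k(\vx,\vx')\le1$ and maximum
$m=\max_{\vx\in\X}f(\vx)$. Round $t$ queries $\vx_t$, returns
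$y_t=f(\vx_t)+\epsilon_t$, and incurs the regret $\rt_t=m-f(\vx_t)\ge0$. The
noise variables are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are
independent of $f$. Each query is a measurable function of the earlier data.
Given $\D_t=\{(\vx_\tau,y_\tau)\}_{\tau\le t}$, the function $f$ is again a
GP~\cite{rasmussen2006}, with mean and variance
\begin{equation}\label{eq:post}
\begin{aligned}
\mu_t(\vx)&=\vk_t(\vx)^{\top}(\mK_t+\sigma^2\mI)^{-1}\vy_t,\\
\sigma_t^2(\vx)&=k(\vx,\vx)-\vk_t(\vx)^{\top}(\mK_t+\sigma^2\mI)^{-1}\vk_t(\vx).
\end{aligned}
\end{equation}
Here $\mK_t=[k(\vx_i,\vx_j)]_{i,j\le t}$, $\vk_t(\vx)=[k(\vx_i,\vx)]_{i\le t}$
and $\vy_t=[y_i]_{i\le t}$.

In round $t$, EST computes an estimate $\hat m_t$ from $\D_{t-1}$ and queries a
point $\vx_t$ that attains
\[
\nu_t=\min_{\vx\in\X}\frac{\hat m_t-\mu_{t-1}(\vx)}{\sigma_{t-1}(\vx)}.
\]
Any measurable rule for $\hat m_t$ is allowed. As in~\cite{wang2016}, we assume
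that these extrema exist and that the ratio is defined, so
$\sigma_{t-1}(\vx_t)>0$. For a horizon $T$, put
\[
\nu_{t^*}=\max_{t\le T}\nu_t,\qquad
C=\frac{2}{\log(1+\sigma^{-2})},\qquad
\gamma_T=\sup_{\vx_1,\dots,\vx_T\in\X}\tfrac12\log\det(\mI+\sigma^{-2}\mK_T).
\]
The constant $\gamma_T>0$ is the maximum information gain. Points may repeat in
its definition, just as queries may. We abbreviate $B=\sqrt{CT\gamma_T}$.

\subsection{The existing proof}

The proof in~\cite{wang2016} combines three lemmas. Its Lemma~3.2 gives lower
confidence bounds at all $T$ queries, and its Lemma~3.3 turns each of them into
a bound on $\rt_t$. The third is a chain rule for mutual information, imported
from \cite[Lemma~5.3]{srinivas2010}. With Bernoulli's inequality, this rule
bounds the sum of the posterior variances, and Cauchy--Schwarz then bounds the
sum of the standard deviations. We need only the lemma of the next section,
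which involves no probability.

\section{Regret as an average}\label{sec:average}

Write $s_t=\sigma_{t-1}(\vx_t)\in(0,1]$ and
$z_t=(\mu_{t-1}(\vx_t)-f(\vx_t))/s_t$. Given $\D_{t-1}$, the numbers $s_t$ and
$\nu_t$ are fixed and $z_t$ is standard normal. By the choice of $\vx_t$,
\begin{equation}\label{eq:gap}
\hat m_t-f(\vx_t)=s_t(\nu_t+z_t).
\end{equation}
To turn the sum of these gaps into an average, let
$G_t=\frac12\log\det(\mI+\sigma^{-2}\mK_t)$ for $0<t<T$, set $G_0=0$ and
$G_T=\gamma_T$, and define
\[
w_t=\frac12\left(\frac1T+\frac{G_t-G_{t-1}}{\gamma_T}\right),
\qquad t=1,\dots,T.
\]
By telescoping, $\sum_t w_t=1$. Moreover, $w_t$ depends only on
$\vx_1,\dots,\vx_t$, so it is determined by $\D_{t-1}$.

\begin{lem}\label{lem:weights}
For every $t\le T$ we have $s_t\le Bw_t$. In particular, $w_t>0$.
\end{lem}

\begin{proof}
By~\eqref{eq:post}, the Schur complement of $\mI+\sigma^{-2}\mK_{t-1}$ in
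$\mI+\sigma^{-2}\mK_t$ is $1+\sigma^{-2}s_t^2$, so round $t$ multiplies the
determinant by this number. Hence
\[
e^{2(G_t-G_{t-1})}\;\ge\;1+\sigma^{-2}s_t^2\;\ge\;(1+\sigma^{-2})^{s_t^2}.
\]
The first step is an equality for $t<T$ and uses the definition of $\gamma_T$
for $t=T$. The second is Bernoulli's inequality, since $s_t^2\le1$. Taking
logarithms and using $\sqrt{ab}\le(a+b)/2$ gives
\[
s_t\le\sqrt{C(G_t-G_{t-1})}
=B\sqrt{\frac1T\cdot\frac{G_t-G_{t-1}}{\gamma_T}}\le Bw_t.\qedhere
\]
\end{proof}

\section{Regret Bounds}\label{sec:bounds}

Let $H$ be the event that $\hat m_t\ge m$ for all $t\le T$. This is the
hypothesis of \cite[Theorem~3.1]{wang2016}.

\begin{thm}\label{thm:main}
For every $T\ge1$, EST satisfies the following.
\begin{enumerate}
\item[(a)] If $\hat m_t\ge\Ex[m\mid\D_{t-1}]$ for all $t\le T$, then
\[
\sum_{t=1}^T\Ex[\rt_t\mid\D_{t-1}]\le\nu_{t^*}\sqrt{CT\gamma_T}.
\]
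\item[(b)] For every $\zeta\ge0$,
\[
\Pr\Big[H\ \text{ and }\
\sum_{t=1}^T\rt_t>(\nu_{t^*}+\zeta)\sqrt{CT\gamma_T}\Big]
\le\frac{\min\{T,2\}}{2}\,e^{-\zeta^2/2}.
\]
\end{enumerate}
\end{thm}

This contains \cite[Theorem~3.1]{wang2016} with its constants. Taking
conditional expectations in the standing assumption $\hat m_t\ge m$ gives the
hypothesis of~(a). At the original value
$\zeta=\zeta_T=\sqrt{2\log(T/(2\delta))}$, the right side of~(b) equals
$\delta\min\{1,2/T\}\le\delta$. For $T\ge2$, the choice
$\zeta=\sqrt{2\log(1/\delta)}$ already gives failure probability at most
$\delta$.

\begin{proof}
(a) By the hypothesis and~\eqref{eq:gap},
$0\le\Ex[\rt_t\mid\D_{t-1}]\le s_t\nu_t$. Thus $\nu_t\ge0$, and
Lemma~\ref{lem:weights} gives
\[
\sum_t\Ex[\rt_t\mid\D_{t-1}]\le B\sum_t w_t\nu_t\le B\nu_{t^*}.
\]

(b) On $H$, Eqn.~\eqref{eq:gap} gives $0\le\rt_t\le s_t(\nu_t+z_t)$. Thus
$\nu_t+z_t\ge0$, and in the same way
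\[
\sum_t\rt_t\le B\sum_t w_t(\nu_t+z_t)\le B(\nu_{t^*}+\bar z),
\qquad\text{where }\bar z=\sum_t w_tz_t.
\]
It therefore suffices to bound $\Pr[\bar z>\zeta]$. By convexity, and then by
conditioning the $t$-th term on $\D_{t-1}$,
\begin{equation}\label{eq:jensen}
\Ex\,e^{\zeta\bar z}\le\sum_t\Ex\big[w_te^{\zeta z_t}\big]
=e^{\zeta^2/2}\sum_t\Ex\,w_t=e^{\zeta^2/2}.
\end{equation}
Markov's inequality yields $\Pr[\bar z>\zeta]\le e^{-\zeta^2/2}$, which is the
claim for $T\ge2$. For $T=1$, the variable $\bar z=z_1$ has the standard normal
density $\phi$. Integrating $\phi(\zeta+u)\le e^{-\zeta^2/2}\phi(u)$ over
$u\ge0$ supplies the extra factor $\frac12$.
\end{proof}

The errors $z_t$ can be strongly correlated, because the values $f(\vx_t)$ are
never observed exactly. This does no harm: Eqn.~\eqref{eq:jensen} uses only
that each $z_t$ is standard normal and independent of its own weight.

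\section{Discussion}

The following remarks are not needed for the proof.

\paragraph{What has been removed.}
The confidence lemma and its schedule of failure probabilities, the union
bound, and the resulting bounds for individual rounds are all replaced
by~\eqref{eq:jensen}. No identity from information theory is imported, and no
sum of variances is estimated. The original proof was not long, and its
deterministic core survives in Lemma~\ref{lem:weights}, where the two-term mean
inequality does the work of Cauchy--Schwarz. The saving comes from stating that
core as a probability distribution on the rounds, which then provides the
concentration as well.

\paragraph{What cannot be removed.}
We retain Bernoulli's inequality and, for $T=1$ only, the Gaussian tail bound.
Both are consequences of the theorem itself at $T=1$. For two independent
candidates of variance $s^2\le1$ and $\hat m_1=\Ex\,m$, part~(a) reads
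$s^2\le C\gamma_1$, which is $(1+\sigma^{-2})^{s^2}\le1+\sigma^{-2}s^2$. For $N$
independent candidates of variance one and $\hat m_1=\sqrt{2\log N}$, we have
$\Pr[H]\to1$ and $m-\hat m_1\to0$ in probability as $N\to\infty$. In the limit,
part~(b) reads $\Pr[z_1>\zeta]\le\frac12e^{-\zeta^2/2}$.

\paragraph{The hypothesis on $\hat m_t$.}
The algorithm in~\cite{wang2016} computes $\hat m_t$ from the data, and the
original proof relies on this when it treats $z_t$ as standard normal. Such an
estimate cannot dominate the unbounded variable $m$ with probability one. We
have therefore stated Theorem~\ref{thm:main} in a form that does not require
$\Pr[H]=1$. Part~(a) assumes optimism only in expectation, which is also how
\citet{takeno2023} read the hypothesis. Part~(b) says that $H$ implies the
regret bound outside an event of small probability, which is the form the
original argument establishes.

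One cannot condition on $H$ instead. Take three independent candidates of
variance one, $T=1$, $\hat m_1=0$ and $\delta=\frac12$. Then $\nu_1=\zeta_1=0$,
yet by symmetry the regret is positive with probability $\frac23$ given $H$.

\paragraph{Limitations.}
Like the original theorem, ours neither bounds $\nu_{t^*}$ nor shows that a
particular estimate is optimistic. Our weights depend on the horizon. The union
bound remains useful for guarantees on every individual round, or on all
horizons at once, neither of which the theorem asserts.

\section{Conclusion}

Weighting the rounds by time and information gain reduces the regret of EST to
a single average. This gives both bounds of Wang, Zhou and Jegelka from one
deterministic lemma and Jensen's inequality, with a confidence term that does
not grow with the horizon.

\begin{thebibliography}{10}

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
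T.~Lattimore and C.~Szepesv\'ari.
\newblock \emph{Bandit Algorithms}.
\newblock Cambridge University Press, 2020.

\bibitem[Rasmussen and Williams(2006)]{rasmussen2006}
C.~E. Rasmussen and C.~K.~I. Williams.
\newblock \emph{Gaussian Processes for Machine Learning}.
\newblock MIT Press, 2006.

\bibitem[Russo and Van~Roy(2014)]{russo2014}
D.~Russo and B.~Van~Roy.
\newblock Learning to optimize via posterior sampling.
\newblock \emph{Mathematics of Operations Research}, 39(4):1221--1243, 2014.

\bibitem[Srinivas et~al.(2010)]{srinivas2010}
N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger.
\newblock Gaussian process optimization in the bandit setting: No regret and
experimental design.
\newblock In \emph{ICML}, 2010.

\bibitem[Takeno and Iwazaki(2026)]{takeno2026}
S.~Takeno and S.~Iwazaki.
\newblock On regret bounds of Thompson sampling for Bayesian optimization.
\newblock arXiv:2603.09276, 2026.

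\bibitem[Takeno et~al.(2023)]{takeno2023}
S.~Takeno, Y.~Inatsu, and M.~Karasuyama.
\newblock Randomized Gaussian process upper confidence bound with tighter
Bayesian regret bounds.
\newblock In \emph{ICML}, 2023. arXiv:2302.01511.

\bibitem[Takeno et~al.(2024)]{takeno2024}
S.~Takeno, Y.~Inatsu, M.~Karasuyama, and I.~Takeuchi.
\newblock Posterior sampling-based Bayesian optimization with tighter Bayesian
regret bounds.
\newblock In \emph{ICML}, 2024. arXiv:2311.03760.

\bibitem[Vovk and Wang(2021)]{vovk2021}
V.~Vovk and R.~Wang.
\newblock E-values: Calibration, combination and applications.
\newblock \emph{Annals of Statistics}, 49(3):1736--1754, 2021.

\bibitem[Wang and Jegelka(2017)]{wang2017}
Z.~Wang and S.~Jegelka.
\newblock Max-value entropy search for efficient Bayesian optimization.
\newblock In \emph{ICML}, 2017. arXiv:1703.01968.

\bibitem[Wang et~al.(2016)]{wang2016}
Z.~Wang, B.~Zhou, and S.~Jegelka.
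\newblock Optimization as estimation with Gaussian processes in bandit
settings.
\newblock In \emph{AISTATS}, 2016. arXiv:1510.06423.

\end{thebibliography}

\end{document}
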